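# Laplacian Dynamics on Cographs: Controllability with Directed Edges, Cotree Weights, or Binary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi, Haeri, and Mesbahi proved that a Laplacian network on a connected cograph with $n>1$ nodes and $p$ sibling cells needs exactly $n-p$ control nodes. They left open the cases of directed cographs, weighted cographs, and binary input matrices. We give a necessary and sufficient condition for controllability from a set of nodes when the edges are directed and their weights are attached to the internal nodes of a cotree. For unweighted directed cographs, the minimum number of control nodes is $n$ minus the matching number of an explicit forest. For connected undirected cographs with cotree weights, a greedy procedure finds a minimum control set. With both directions and cotree weights, the problem is NP-hard. Finally, for every connected, undirected, unweighted cograph, the minimum number of inputs with a binary input matrix equals the largest multiplicity of a Laplacian eigenvalue.

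## I. Introduction

A basic design question for a network of interacting agents is where external signals should be applied so that the whole network can be steered. For general linear systems, minimizing the number of actuated states is NP-hard [1]. One therefore looks for answers in the network topology, in particular for the Laplacian dynamics that underlies consensus.

One line of work treats arbitrary graphs through symmetries and partitions, and yields obstructions and bounds [2]. A second line obtains exact answers on special graph classes. Cographs, which are built from single nodes by unions and joins, suit this approach because both operations act simply on Laplacian eigenvectors [3]. Mousavi, Haeri, and Mesbahi [4, Theorem 12] showed that a connected cograph of size $n>1$ is controllable exactly when at most one node of each sibling cell is uncontrolled. With $p$ cells, the minimum number of control nodes is thus $n-p$. They proposed binary input matrices, and weighted or directed cographs, for further study.

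The closest results known to us on these questions are the following. Binary inputs on threshold graphs were studied in [5], and Hsu [6] proved that for these graphs the minimum number of binary inputs is the largest eigenvalue multiplicity $\mu$. For general cographs, $\mu$ inputs were obtained in [7] with an input matrix that need not be binary. The case of one binary input was treated for joins in [8] and for cographs by Stanić [9]. Oriented and directed threshold graphs were considered in [10], [11].

Our first contribution extends the theorem of [4] to directed and weighted networks. From a description of the left eigenvectors in §III, we derive an exact controllability test in §IV. It gives a matching formula for all unweighted directed cographs (Theorem 5), of which $n-p$ is a special case. It also gives an optimal selection procedure for connected undirected cographs with cotree weights (Theorem 6). Theorem 7 shows that combining these two extensions makes the problem NP-hard.

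Our second contribution, in §V, settles the binary input question of [4]: $\mu$ binary inputs suffice for every connected, undirected, unweighted cograph (Theorem 9). The difficulty, absent from threshold graphs, is that one eigenspace can be spread over many branches of the cotree.

## II. Preliminaries

*Notation:* We write $e_i$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. A functional is a linear map to $\mathbb R$.

*Graph:* The node set is $V=\{1,\dots,n\}$, with $n>1$. The edge from $i$ to $j$ has weight $w_{ij}\ge0$, where zero means no edge and $w_{ii}=0$. The set of in-neighbors of $i$ is $N(i)=\{j:w_{ji}>0\}$, and $i$ is a *source* if $N(i)=\emptyset$. The Laplacian $L$ is defined by
$$(Lx)_i=\sum_j w_{ji}(x_i-x_j).$$

*Rooted trees:* Our trees have root $r$ and leaf set $V$. The subtree rooted at $v$ is $\mathcal T_v$, its leaf set is $\mathcal L(v)$, and $l(v)=|\mathcal L(v)|$. The number of children of $v$ is $c(v)$. A *cherry* is a node with exactly two children, both leaves.

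### A. Cographs

In a *binary cotree*, each internal node $v$ has two ordered children $v_1,v_2$ and two numbers $a_v,b_v\ge0$. It defines a *cotree network* by
$$w_{ij}=a_v,\qquad w_{ji}=b_v\qquad (i\in\mathcal L(v_1),\ j\in\mathcal L(v_2)).$$
Three special cases will be used.

- If $a_v=b_v\in\{0,1\}$ for all $v$, we obtain the *cographs*.
- If $a_v,b_v\in\{0,1\}$ for all $v$, we obtain the standard *directed cographs*, generated by union, join, and one-way join (see [12]).
- If $a_v=b_v$ for all $v$, we speak of a *cotree-weighted cograph*.

Some restriction on the weights is needed for the cograph structure to matter. For any connected undirected graph $G$, the matrix $L(G)+L(K_n)$ is a weighted Laplacian of the cograph $K_n$, and it has the same eigenspaces as $L(G)$.

Two distinct nodes of a directed cograph are *in-siblings* if $N(i)\setminus\{j\}=N(j)\setminus\{i\}$. In a cograph, this is the sibling relation of [4], and it partitions $V$ into the sibling cells. In a directed cograph it need not be transitive.

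### B. Problem Formulation

We study the system
$$\dot x=-Lx+Bu. \tag{1}$$
In §IV, the columns of $B$ are the vectors $e_i$ with $i$ in a set $S$ of *control nodes*, and we minimize $|S|$. In §V, $B$ is any matrix with entries in $\{0,1\}$, and we minimize its number of columns. We use the Popov–Belevitch–Hautus (PBH) test.

**Proposition 1** ([13]). *System (1) is controllable if and only if no eigenvector $y$ of $L^T$ satisfies $B^Ty=0$.*

## III. Eigenvalues and Eigenvectors

### A. Left Eigenvectors of a Cotree Network

Let $d_v=\sum_{j\notin\mathcal L(v)}w_{ji}$, which is the same for all $i\in\mathcal L(v)$. Then
$$d_r=0,\qquad d_{v_1}=d_v+b_v\,l(v_2),\qquad d_{v_2}=d_v+a_v\,l(v_1). \tag{2}$$
For an internal node $v$, put
$$\alpha_v=d_v+a_v\,l(v),\qquad \beta_v=d_v+b_v\,l(v),\qquad \lambda_v=\frac{l(v_1)\alpha_v+l(v_2)\beta_v}{l(v)}. \tag{3}$$
We write $\bar y_v$ for the mean of a vector $y$ over $\mathcal L(v)$.

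**Lemma 2.** *In a cotree network, $L^Ty=\lambda y$ if and only if $\lambda\bar y_r=0$ and, at every internal node $v$,*
$$(\beta_v-\lambda)\,\bar y_{v_1}=(\alpha_v-\lambda)\,\bar y_{v_2}. \tag{4}$$

*Proof:* Let $z=L^Ty-\lambda y$, so that $z_i=\sum_j(w_{ji}y_i-w_{ij}y_j)-\lambda y_i$. On averaging over $i\in\mathcal L(v)$, the terms with $j\in\mathcal L(v)$ cancel. Hence
$$\bar z_v=(d_v-\lambda)\bar y_v-o_v,\qquad o_v=\sum_{j\notin\mathcal L(v)}w_{ij}y_j,$$
where $o_v$ does not depend on $i\in\mathcal L(v)$. We have $o_{v_1}=o_v+a_vl(v_2)\bar y_{v_2}$ and $o_{v_2}=o_v+b_vl(v_1)\bar y_{v_1}$. With (2), this gives
$$\bar z_{v_1}-\bar z_{v_2}=(\beta_v-\lambda)\bar y_{v_1}-(\alpha_v-\lambda)\bar y_{v_2},\qquad \bar z_r=-\lambda\bar y_r.$$
Finally, $z=0$ exactly when $\bar z_r=0$ and $\bar z_{v_1}=\bar z_{v_2}$ at every internal node. ∎

### B. Eigenspaces of a Cograph

A cograph also has a *standard cotree*. Its internal nodes have at least two children, and their labels $\mathrm{lab}(v)$, equal to $0$ for a union and $1$ for a join, alternate along paths. On this tree, define $d_v$ as the same sum as above and put $\lambda_v=d_v+\mathrm{lab}(v)\,l(v)$. Let $Z_v$ be the space of vectors that are supported on $\mathcal L(v)$, are constant on the leaves of each child of $v$, and sum to zero. Its dimension is $c(v)-1$.

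**Proposition 3** ([4, Theorem 4 and Lemma 7]). *For the standard cotree of a connected cograph:*

1. *$\mathbf 1^\perp$ is the direct sum of the spaces $Z_v$, and $L$ acts on $Z_v$ as multiplication by $\lambda_v>0$.*
2. *If an internal node $u$ is a proper descendant of $v$, then $\lambda_u\ne\lambda_v$.*

Directly from the definition, an internal child $u$ of $v$ satisfies
$$\lambda_u=\lambda_v+(-1)^{\mathrm{lab}(v)}\,l(u). \tag{5}$$
So internal children of $v$ with equally many leaves share their eigenvalue. In particular, all cherry children of $v$ do.

## IV. Controllability from Control Nodes

Fix a binary cotree and a set $S\subseteq V$. For a leaf $i$, let $F_i=\emptyset$ if $i\in S$, and $F_i=\mathbb C$ otherwise. For an internal node, let
$$F_v=(F_{v_1}\cap F_{v_2})\cup(F_{v_1}\cap\{\beta_v\})\cup(F_{v_2}\cap\{\alpha_v\}). \tag{6}$$
We call $v$ a *conflict* if $\lambda_v\in F_{v_1}\cap F_{v_2}$.

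Two facts follow from (6) by induction. Enlarging $S$ can only shrink the sets $F_v$, so it creates no conflict. If $S$ meets $\mathcal L(v)$, then every element of $F_v$ is $\alpha_u$ or $\beta_u$ for some internal node $u$ of $\mathcal T_v$.

**Theorem 4.** *A cotree network is controllable from $S$ if and only if there is no conflict and $0\notin F_r$.*

*Proof:* Let $Y_v(\lambda)$ be the space of vectors on $\mathcal L(v)$ that vanish on $S$ and satisfy (4) at all internal nodes of $\mathcal T_v$. We claim that if $\mathcal T_v$ has no conflict, then for every $\lambda$ the map $y\mapsto\bar y_v$ is injective on $Y_v(\lambda)$, and $Y_v(\lambda)\neq0$ exactly when $\lambda\in F_v$.

This is clear for leaves. Suppose the conclusion holds at $v_1$ and $v_2$. Taking means identifies $Y_v(\lambda)$ with the pairs $(s_1,s_2)$ such that
$$(\beta_v-\lambda)s_1=(\alpha_v-\lambda)s_2,\qquad s_k=0\ \text{ if }\lambda\notin F_{v_k}.$$
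If $\lambda$ lies in neither $F_{v_1}$ nor $F_{v_2}$, this space is zero. If $\lambda$ lies only in $F_{v_1}$, the space is nonzero exactly when $\lambda=\beta_v$, and the mean is injective on it. The case of $F_{v_2}$ is symmetric.

If $\lambda$ lies in both sets, the space is nonzero. The pairs with overall mean zero are the multiples of $(l(v_2),-l(v_1))$, and by (3) this pair solves the equation exactly when $\lambda=\lambda_v$. This proves the claim.

The same computation shows that at a lowest conflict $v$, the space $Y_v(\lambda_v)$ contains a nonzero vector of mean zero. Extend it by zeros. Its mean then vanishes at $v$ and at every node outside $\mathcal T_v$. By Lemma 2 it is an eigenvector of $L^T$, and it vanishes on $S$, so the network is uncontrollable.

If there is no conflict, every nonzero $y\in Y_r(\lambda)$ has $\bar y_r\ne0$, and is therefore an eigenvector for $\lambda$ exactly when $\lambda=0$. So the PBH test fails exactly when $0\in F_r$. ∎

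### A. Directed Cographs

For a directed cograph $G$, let $H(G)$ be the undirected graph that has one edge
$$\varepsilon_i=\{\,N(i),\ N(i)\cup\{i\}\,\}$$
for each non-source $i$. Its vertices are the subsets of $V$ that occur in these edges.

The graph $H(G)$ is a forest, by an argument familiar from Bondy's theorem on induced subsets [14]. Around a cycle, the membership of $i$ changes an even number of times, but it changes only along $\varepsilon_i$. Let $\nu(G)$ be the size of a maximum matching of $H(G)$.

**Theorem 5.** *An unweighted directed cograph $G$ is controllable from $S$ if and only if $S$ contains every source and at least one node of every pair of in-siblings. Equivalently, the nodes outside $S$ are non-sources whose edges form a matching of $H(G)$. The minimum number of control nodes is $n-\nu(G)$.*

*Proof:* If $i$ is a source, then $L^Te_i=0$. If $i,j$ are in-siblings with $k$ common in-neighbors, then
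$$(Lx)_i-(Lx)_j=(k+w_{ij}+w_{ji})(x_i-x_j),$$
so $e_i-e_j$ is an eigenvector of $L^T$. The condition is therefore necessary.

Now assume the condition, and consider the intervals $I_v=[d_v,\ d_v+l(v)]$. By (2) and (3),
$$I_{v_1},I_{v_2}\subseteq I_v,\qquad \beta_v\in I_{v_1},\qquad \alpha_v\in I_{v_2}.$$
We show by induction that every internal node satisfies
$$F_v\subseteq(F_{v_1}\cap I_{v_1})\cup(F_{v_2}\cap I_{v_2})\subseteq I_v. \tag{7}$$
The children of $v$ are not both uncontrolled leaves, since they would be in-siblings. So some child $u$ is internal or is a controlled leaf, and hence $F_u\subseteq I_u$. Now (7) follows from (6).

Suppose that $F_v$ contains the left endpoint of $I_v$. If $v$ is internal, then by (7) some child $u$ has the same left endpoint, and $F_u$ contains it. Descending in this way, we reach an uncontrolled leaf $i$ with $d_i=d_v$. This leaf has no in-neighbor in $\mathcal L(v)$. Likewise, if $F_v$ contains the right endpoint of $I_v$, we reach an uncontrolled leaf $i$ with $d_i+1=d_v+l(v)$. Every other node of $\mathcal L(v)$ is an in-neighbor of this leaf.

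In particular, $0\in F_r$ would give an uncontrolled source. Next, suppose that $v$ is a conflict. We have
$$\lambda_v=d_{v_1}+a_v\,l(v_1)=d_{v_2}+b_v\,l(v_2),$$
so $\lambda_v$ is an endpoint of both $I_{v_1}$ and $I_{v_2}$. We obtain uncontrolled leaves $i\in\mathcal L(v_1)$ and $j\in\mathcal L(v_2)$ with
$$w_{ki}=a_v\ \ (k\in\mathcal L(v_1)\setminus\{i\}),\qquad w_{kj}=b_v\ \ (k\in\mathcal L(v_2)\setminus\{j\}).$$
Then $w_{ki}=w_{kj}$ for all $k\notin\{i,j\}$, so $i,j$ are uncontrolled in-siblings, a contradiction. Theorem 4 gives controllability.

It remains to see that $\varepsilon_i$ and $\varepsilon_j$ meet exactly when $i,j$ are in-siblings. A common endpoint $X$ satisfies $N(i)\setminus\{j\}=X\setminus\{i,j\}=N(j)\setminus\{i\}$. Conversely, if $i,j$ are in-siblings, then $N(i)\cup N(j)$ is a common endpoint. ∎

A connected cograph has no source, and a maximum matching takes one edge from each sibling cell. Thus $\nu(G)=p$, and Theorem 5 reduces to [4, Theorem 12].

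*Example:* In the transitive tournament, $N(i)=\{1,\dots,i-1\}$ and $H(G)$ is a path with $n-1$ edges. Exactly $\lceil n/2\rceil$ control nodes are needed, although the graph has no nontrivial automorphism.

### B. Cotree-Weighted Cographs

When $a_v=b_v$, we have $\alpha_v=\beta_v=\lambda_v$. A conflict can then be removed by one well-placed control node.

**Procedure I:** Start with $S=\emptyset$ and visit the internal nodes, children before parents. If the visited node $v$ is a conflict for the current $S$, walk down from $v_1$ to a leaf and add this leaf to $S$. At each internal node $u$ of the walk, move to a child whose set $F$ contains $\lambda_u$ if there is one, and to either child otherwise.

**Theorem 6.** *For a connected cotree-weighted cograph, given by its binary cotree, Procedure I returns a minimum set of control nodes using $O(n^2)$ arithmetic operations and comparisons.*

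*Proof:* Inductively, there is no conflict strictly below $v$ when $v$ is visited. Suppose $v$ is a conflict. At each node $u$ of the walk, at most one child has $\lambda_u$ in its set, so the child not taken does not. Once the leaf is added, (6) shows from the bottom up that every set along the walk becomes empty. Thus $F_{v_1}=\emptyset$, the conflict disappears, and $F_v=\{\lambda_v\}$. The leaf is new, since $F_{v_1}$ has changed.

The final set $S$ has no conflict. It is nonempty, because a cherry with no control node is a conflict. Connectivity gives $\lambda_u=d_u+a_ul(u)>0$ for every internal node $u$, so $0\notin F_r$. By Theorem 4, the network is controllable from $S$.

Let $\kappa_v$ and $F_v^*$ be the values of $|S\cap\mathcal L(v)|$ and $F_v$ just after the visit to $v$. For leaves, put $\kappa_v=0$ and $F_v^*=\mathbb C$. Let $S'$ be any set without conflicts, with associated sets $F'_v$. We prove by induction that
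$$|S'\cap\mathcal L(v)|\ge\kappa_v,\quad\text{and equality implies }F'_v\supseteq F_v^*.$$
This is clear for leaves. If no leaf was added at $v$, then $\kappa_v=\kappa_{v_1}+\kappa_{v_2}$, and the claim follows from the monotonicity of (6).

If a leaf was added at $v$, then $\kappa_v=\kappa_{v_1}+\kappa_{v_2}+1$ and $\lambda_v\in F^*_{v_1}\cap F^*_{v_2}$. Equality at both children would make $v$ a conflict for $S'$, which proves the inequality. Equality at $v$ forces equality at one child. Then $\lambda_v\in F'_v$ by (6), that is, $F'_v\supseteq F_v^*$. Taking $v=r$ proves minimality.

Each set $F_v$ is $\mathbb C$ or a subset of the $n-1$ numbers $\lambda_u$. After these are sorted, each visit takes $O(n)$ operations. ∎

*Example:* Take the edge $\{1,2\}$, add an isolated node $3$, and join a node $4$ to all three. With unit weights, one control node suffices. Now give $\{1,2\}$ weight $3$ and the other edges weight $2$. From the bottom up, the values $\lambda_v$ are $8,2,8$. The procedure meets conflicts at the first and third nodes, so two control nodes are needed.

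### C. Directions and Weights Together

**Theorem 7.** *Given a binary cotree with positive rational weights and an integer $q$, it is NP-complete to decide whether the network is controllable from at most $q$ nodes.*

*Proof:* Theorem 4 gives membership in NP. We reduce from satisfiability. Consider a formula in conjunctive normal form with $K\ge1$ variables and clause set $C=\{1,\dots,M\}$, $M\ge1$. Put $\theta=1/2$. We first prescribe the *type* $(\beta_v,\alpha_v)$ of each internal node, and find the weights afterwards.

To *extend* a tree with root $u$ by $(\beta,\alpha)$, add a new root $v$ of this type, with $v_1=u$ and with $v_2$ a new leaf. If this leaf is uncontrolled, then $F_v=F_u\cup\{\alpha\}$, and $v$ is a conflict exactly when $\lambda_v\in F_u$. If it is controlled, then $F_v=F_u\cap\{\beta\}$ and $v$ is not a conflict.

*Literals.* Let $X_\ell$ be the set of clauses not containing the literal $\ell$. Start with a leaf, extend by $(\theta,\theta)$, and then extend by $(k,k)$ for each $k\in C\setminus X_\ell$. Finally extend by $(\theta,k)$ for each $k\in X_\ell$, and call these last extensions *upper*. Let $F$ be the set at the root of this tree. A set without conflicts contains one of the two lowest leaves. Moreover:

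- If that leaf is the only control node, then $F=C\cup\{\theta\}$ and there is no conflict. Indeed, at an upper extension, $\lambda_v=(sk+\theta)/(s+1)$ with $s=l(v_1)$, which is neither an integer nor $\theta$.
- If there is exactly one further control node and $\theta\notin F$, then $F\supseteq X_\ell$. Indeed, controlling an upper leaf would preserve $\theta$, so all upper leaves are uncontrolled.
- Controlling the first leaf and the last non-upper leaf gives $F=X_\ell$, without conflicts.

*Variables.* Place the two literal trees of each variable under a node of type $(\theta,\theta)$. Avoiding conflicts requires at least three control nodes in this tree. With exactly three, the set at its root contains $X_\ell$ for one of the two literals. For either literal, the set $X_\ell\cup\{\theta\}$ is attained with three control nodes and no conflict.

*Clauses.* Combine the variable trees using nodes of type $(0,0)$. When each variable tree has a control node, none of their sets contains $0$. The new nodes are then not conflicts, and they intersect the sets of their children. Finally, extend by $(k,k)$ for every $k\in C$.

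A set of at most $3K$ nodes without conflicts has three nodes in each variable tree and none elsewhere. The final extensions then avoid conflicts exactly when the intersection contains no clause. So such a set exists if and only if one literal per variable can be chosen with $\bigcap_\ell X_\ell=\emptyset$, that is, if and only if the formula is satisfiable.

*Weights.* From the root down, put $a_v=(\alpha_v-d_v)/l(v)$ and $b_v=(\beta_v-d_v)/l(v)$, using (2). Each $d_{v_k}$ is a convex combination of $d_v$ with $\alpha_v$ or $\beta_v$. Hence $0\le d_v\le M$ and $|a_v|,|b_v|\le M/2$. All denominators divide $2\prod_v l(v)$, so these numbers have polynomial length.

Now add $M$ to every $a_v$ and $b_v$. The weights become positive, and all $\alpha_v,\beta_v,\lambda_v$ increase by $Mn$. The conflicts are unchanged, and $0\notin F_r$ for every nonempty $S$. Theorem 4 completes the reduction, with $q=3K$. ∎

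## V. Controllability with Binary Inputs

In this section, $G$ is a connected, undirected, unweighted cograph with its standard cotree, and $\mu$ is the largest multiplicity of an eigenvalue of $L$. We construct the input matrix branch by branch, recording for each eigenvalue the directions of $\mathbb R^\mu$ that other branches have already used.

An *assignment* at $v$ gives each leaf of $\mathcal T_v$ a vector in $\{-1,1\}^\mu$. Let $m_u$ be the mean of these vectors over $\mathcal L(u)$. For an internal node $u$, let $D_u$ be the span of the differences between the means of its children. Put
$$q_\lambda(v)=\sum_{u\in\mathcal T_v,\ \lambda_u=\lambda}(c(u)-1),$$
where sums of this kind run over internal nodes.

A family $\mathcal W=(W_\lambda)$ of subspaces of $\mathbb R^\mu$ is *admissible* at $v$ if $\operatorname{codim}W_\lambda\ge q_\lambda(v)$ for all $\lambda$. An assignment at $v$ *updates* this family to
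$$W_\lambda^+=W_\lambda+\sum_{u\in\mathcal T_v,\ \lambda_u=\lambda}D_u.$$
The assignment is *valid* for $\mathcal W$ if all these sums are direct and $\dim D_u=c(u)-1$ for every internal node $u$ of $\mathcal T_v$. We use three rules.

- **(R1)** Negating an assignment negates $m_v$ and changes no $D_u$. It preserves validity and the updated family.
- **(R2)** Validity is preserved when the subspaces $W_\lambda$ are made smaller. So when seeking a valid assignment, we may enlarge them.
- **(R3)** Let $\mathcal W$ be admissible at $v$. Treat the children of $v$ in any order, giving each an assignment valid for the *current* family, meaning $\mathcal W$ as updated by the earlier children. The current codimension at $\lambda$ is always at least the sum of $q_\lambda$ over the remaining children. By Proposition 3, $W_{\lambda_v}$ does not change. The combined assignment is valid at $v$ exactly when the means of the children are affinely independent modulo $W_{\lambda_v}$.

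**Lemma 8.** *Let $\mathcal W$ be admissible at $v$, and let $g$ be a nonzero functional on $\mathbb R^\mu$. There is a valid assignment at $v$ with $g(m_v)\ne0$, except possibly when $v$ is a cherry and $W_{\lambda_v}=\ker g$. Moreover, a cherry always has a valid assignment with $m_v=0$.*

*Proof:* We use induction on $l(v)$. Step 1 treats the base cases. Steps 2 and 3 apply to any internal node whose children satisfy the lemma. Step 4 is the induction step.

**Step 1: Leaves and cherries.** The sign vectors span $\mathbb R^\mu$, which settles leaves. For a cherry, $W=W_{\lambda_v}$ is a proper subspace, and validity means that the two vectors differ modulo $W$. Taking $\xi$ and $-\xi$, for a sign vector $\xi\notin W$, gives mean zero.

If $W\ne\ker g$, choose a functional $f$ that vanishes on $W$ and is not a multiple of $g$. Then $f(e_i)g(e_j)\ne0$ for some $i\ne j$. Let $m$ have entry $0$ in position $i$, and in each position $k\neq i$ an entry $\pm1$ whose product with $g(e_k)$ is nonnegative. The vectors $m+e_i$ and $m-e_i$ form a valid assignment, and $g(m)>0$.

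**Step 2: Frames.** Let $c=c(v)$, and enlarge $W=W_{\lambda_v}$ to codimension exactly $c-1$. For an order $v_1,\dots,v_c$ of the children, write $n_i=l(v_i)$ and $m_i=m_{v_i}$. The order is *proper* if $v_c$ is a cherry whenever one of $v_2,\dots,v_c$ is.

A *start* is a child with an assignment that is valid for $\mathcal W$ and whose mean is not in $W$. A *frame* is a choice of assignments at $v_1,\dots,v_{c-1}$, made as in (R3), such that $m_1,\dots,m_{c-1}$ form a basis modulo $W$ and every $g(m_i)\ge0$.

In a proper order, every start at $v_1$ extends, up to negation, to a frame. For $1<i<c$, apply the lemma to $v_i$ with a nonzero functional vanishing on $W,m_1,\dots,m_{i-1}$. The exception cannot occur: if $v_i$ is a cherry, then so is $v_c$, and by (5) and (R3) their common current subspace has codimension at least two. Finally, adjust the signs by (R1).

In the *default order*, the last child is a cherry if there is one, and otherwise a child with the fewest leaves. This order is proper, and the same argument provides a start at its first child.

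Given a frame, let $h$ be the functional that vanishes on $W$ and has $h(m_i)=1$ for $i<c$. Put
$$s=\sum_{i<c}n_i\,g(m_i)\ge0.$$
An *option* is the mean $m$ of an assignment at $v_c$ that is valid for the current family. If $m$ is an option, so is $-m$. By (R3), completing the frame with $m$ is valid exactly when $h(m)\ne1$, and it gives
$$l(v)\,g(m_v)=s+n_c\,g(m). \tag{8}$$

**Step 3: Avoiding a value.** We prove the following claim.

*Suppose $W_{\lambda_v}\not\subseteq\ker g$, and $W_{\lambda_z}\not\subseteq\ker g$ for every cherry child $z$ of $v$. Then for each $t>0$, some valid assignment at $v$ has $l(v)|g(m_v)|\ne t$.*

There are finitely many starts. Among all starts, at all children, choose one maximizing $n_1|g(m_1)|$, and extend it to a frame. Suppose the claim fails. For an option $m$, write $\eta=h(m)$ and $\gamma=n_cg(m)$. By (8),
$$\epsilon\eta=1\quad\text{or}\quad|s+\epsilon\gamma|=t,\qquad\text{for each }\epsilon=\pm1. \tag{9}$$
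An option with $\eta\ne0$ comes from a start, by (R2). Maximality therefore gives
$$\eta\ne0\ \Longrightarrow\ |\gamma|\le n_1|g(m_1)|\le s. \tag{10}$$
There are three possibilities.

- If $s=0$, then (9) gives $|\gamma|=t$. So $\eta=0$ by (10).
- If $s=t$, then $\gamma=0$. Otherwise we may assume $\gamma>0$. Then (9) with $\epsilon=1$ gives $\eta=1$, and with $\epsilon=-1$ it gives $\gamma=2t$, contrary to (10).
- If $s\notin\{0,t\}$, the second alternative of (9) cannot hold for both signs. So we may assume $\eta=1$, and then $|s-\gamma|=t$. By (10), $\gamma=s-t$.

Thus all options lie in the kernel of $h$, of $g$, or of $n_cg-(s-t)h$, respectively. These functionals are nonzero, the last because $h$ vanishes on $W$ and $g$ does not.

By the lemma for $v_c$, this child is a cherry whose current subspace equals that kernel. Then $0$ is an option, and (9) forces $s=t$. The current subspace of $v_c$ is therefore $\ker g$, contradicting $W_{\lambda_{v_c}}\not\subseteq\ker g$. This proves the claim.

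**Step 4: The induction step.** Let $v$ be internal and not a cherry. For a frame, put $\psi=n_cg-sh$. The frame has a valid completion with $g(m_v)\ne0$ in each of the following situations:

- **(C1)** $v_c$ is a cherry and $s\ne0$.
- **(C2)** Some option $m$ has $\psi(m)\ne0$.

For (C1), use the option $0$. For (C2), suppose that neither $m$ nor $-m$ works. Then for each sign $\epsilon$, either $\epsilon h(m)=1$ or $s+\epsilon n_cg(m)=0$. If the latter holds for both signs, then $s=g(m)=0$. Otherwise $h(m)=\epsilon$ and $n_cg(m)=\epsilon s$ for one sign. Either way $\psi(m)=0$, a contradiction.

*Case 1: $g$ does not vanish on $W$.* Then $\psi\ne0$ for every frame. We choose a frame in which $v_c$, if it is a cherry, has a current subspace not contained in $\ker g$.

The default order achieves this unless some cherry child $z$ has $W_{\lambda_z}\subseteq\ker g$. In that event, apply Step 1 to $z$, with the subspace $\ker g$ and a nonzero functional vanishing on $W$. The kernel of this functional differs from $\ker g$, so we obtain a start at $z$ with $D_z\not\subseteq\ker g$. Extend it to a frame. Since all cherry children share their eigenvalue, this frame has the required property.

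If $v_c$ is not a cherry, induction gives (C2). If it is a cherry and $s\ne0$, then (C1) holds. If it is a cherry and $s=0$, then $\ker\psi=\ker g$, so Step 1 gives (C2).

*Case 2: $g$ vanishes on $W$.* Take a frame in the default order. Since the $m_i$ form a basis modulo $W$, we have $s>0$. If some child is a cherry, (C1) holds. Otherwise $n_c$ is the smallest of the $n_i$, and
$$\psi\Big(\sum_{i<c}n_im_i\Big)=s\Big(n_c-\sum_{i<c}n_i\Big).$$
Hence $\psi\ne0$, and induction gives (C2), unless $c=2$ and $n_1=n_2$.

In the remaining situation, $W=\ker g$, and $v$ has two children $u,u'$ with equally many leaves. They are not cherries, and they are not leaves because $v$ is not a cherry. We discard the frame and seek assignments as in (R3) with
$$|g(m_u)|\ne|g(m_{u'})|. \tag{11}$$
This suffices: $g(m_u-m_{u'})\ne0$ gives validity, and $g(m_u+m_{u'})\neq0$ gives $g(m_v)\ne0$.

Name the children so that $u'$ has a cherry child whenever $u$ does. For each $\lambda$ with $q_\lambda(u')\ge1$ and $W_\lambda\subseteq\ker g$, temporarily enlarge $W_\lambda$ inside $\ker g$ to codimension $q_\lambda(u')$. By induction, there is an assignment at $u'$, valid for the enlarged family, with
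$$t=l(u')\,|g(m_{u'})|>0.$$
It updates each enlarged subspace to all of $\mathbb R^\mu$. So for each such $\lambda$, one of the spaces $D$ that it adds is not contained in $\ker g$.

Now undo the temporary enlargement and update $\mathcal W$ by this assignment. The family $\mathcal W^+$ is admissible at $u$, and
$$W^+_\lambda\not\subseteq\ker g\qquad\text{whenever }q_\lambda(u')\ge1.$$
By (5), $\lambda_u=\lambda_{u'}$, and any cherry child of $u$ has the same eigenvalue as a cherry child of $u'$. The claim of Step 3 therefore applies to $u$, $\mathcal W^+$, and $t$. It gives (11). ∎

**Theorem 9.** *Let $G$ be a connected, undirected, unweighted cograph of size $n>1$. The minimum number of columns of a matrix $B$ with entries in $\{0,1\}$ for which (1) is controllable equals the largest multiplicity $\mu$ of a Laplacian eigenvalue of $G$.*

*Proof:* If $B$ has fewer than $\mu$ columns, then $B^T$ is not injective on an eigenspace of dimension $\mu$, and the PBH test fails.

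Conversely, by Proposition 3, $q_\lambda(r)$ is the multiplicity of $\lambda$ for each $\lambda\neq0$. So the family of zero subspaces is admissible at $r$, and Lemma 8 gives a valid assignment. Let $X\in\{-1,1\}^{n\times\mu}$ have the assigned vectors as rows.

If $y\in Z_v$ takes the value $y_i$ on the leaves of the child $v_i$, then
$$X^Ty=\sum_i l(v_i)\,y_i\,m_{v_i},\qquad \sum_i l(v_i)\,y_i=0.$$
Thus $X^TZ_v=D_v$. Validity now says that $X^T$ is injective on the eigenspace of every nonzero eigenvalue.

Obtain $B$ from $X$ by replacing each $-1$ with $0$. On $\mathbf 1^\perp$ we have $B^T=\tfrac12X^T$, so $B^T$ is injective on the same eigenspaces. In particular $B\ne0$, and hence $B^T\mathbf 1\ne0$. Since $\mathbf 1$ spans the kernel of $L$, the PBH test gives controllability. ∎

*Example:* The saving over $n-p$ can be linear in $n$, as graphs with distinct integer Laplacian eigenvalues [15] show. Write $+$ for union and $*$ for join. Starting from the path $P_3$, repeat the three operations
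$$G\mapsto(G+K_1)*(K_1+K_1),\qquad G\mapsto(G+K_1)*K_1,\qquad G\mapsto(G+K_2)*K_1.$$
After $k$ rounds, $n=8k+3$ and $n-p=2k+1$. The nonzero eigenvalues are $1,\dots,n-2$ and $n$, all simple. So one binary input replaces $(n+1)/4$ single-node inputs.

**Remark 10.** Theorem 9 does not extend to cotree-weighted cographs. In $K_4$, give $\{1,2\}$ weight $2$, give $\{3,4\}$ weight $3$, and give the other edges weight $1$. The eigenvalues $0,4,6,8$ are simple. However, a binary vector orthogonal to neither of the eigenvectors $e_1-e_2$ and $e_3-e_4$ must be orthogonal to the eigenvector $e_1+e_2-e_3-e_4$.

## VI. Conclusions

The formula $n-p$ of [4] is the undirected case of a matching formula that holds for all unweighted directed cographs. Minimum control sets can also be found efficiently for connected cotree-weighted cographs, while directions and cotree weights together make the problem NP-hard. On connected, undirected, unweighted cographs, binary input matrices need no more columns than real ones.

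Two questions remain. Our proof of Theorem 9 makes an extremal choice in Step 3 of Lemma 8, and we do not claim that it produces the input matrix in polynomial time. We have also not determined the minimum number of binary inputs for directed or cotree-weighted cographs.
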